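# The Oracle Property in Time Series GMM: Sharp Limits on the Number of Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment condition models for time series often have many parameters and many moments. This paper determines when any estimator can select such a model and attain the efficient normal limit. We study smooth, strongly identified models with $p=n^\alpha$ parameters and $q=n^\nu$ moments, $0<\alpha\le\nu<1$. Suppose that the sample Jacobian and the weight matrix converge at the usual rate $\sqrt{q/n}$, and that sums of the moments satisfy a conditional moment bound of order $r$ and a central limit theorem. Suppose also that the $l$-step forecast of the moments is $O(l^{-s})$ in $L^r$, with $s>1/2$. Then the efficient limit is attainable over this class if and only if $\nu<s$. Coefficients of size $n^{-m}$ can be selected if and only if $m<\min(1/2,\ s-\alpha/r,\ s+1/2-\nu)$. For martingale difference moments, every $\nu<1$ and $m<1/2$ is attainable, and any polynomial rate for the Jacobian and the weight matrix suffices. The estimator is a jackknifed Gauss–Newton recursion that runs backward in time. The impossibility results hold already in linear models.

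**Keywords:** GMM; Many moments; Minimax lower bounds; Mixingales; Model selection; Oracle property

## 1 Introduction

The Generalized Method of Moments (GMM) of Hansen (1982) is a standard tool for dynamic economic models. Lagged instruments, large sets of assets and sieve approximations make both the number of moments $q$ and the number of parameters $p$ large. One then wants an estimator with the oracle property. It should find the zero coefficients, and it should estimate the others with the efficient GMM limit of the true submodel.

Caner and Zhang (2014) study this property for the adaptive elastic net with independent data, $p=n^\alpha$, $q=n^\nu$ and $\alpha\le\nu<1$. In Remark 5 after their Theorem 4 they conjecture that the theory extends to stationary time series through the central limit theorems in Davidson (1994). Their asset pricing application depends on this extension. They also argue, extending Leeb and Pötscher (2005), that the smallest selectable coefficient grows with $p$ and $q$.

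GMM itself has a bias of order $q/n$ even under independence (Han and Phillips 2006; Newey and Windmeijer 2009). So for $\nu>1/2$ the real question is whether any estimator has the oracle property. We answer it for smooth, strongly identified models that satisfy a conditional moment bound and a central limit theorem. The answer depends on how well the moments, evaluated at the true parameter, can be forecast. Let the $l$-step forecast be $O(l^{-s})$ in $L^r$, with $s>1/2$, and let the Jacobian and weight matrix converge at rate $\sqrt{q/n}$.

(i) The efficient normal limit is attainable if and only if $\nu<s$. The usual short memory condition $s>1/2$ therefore guarantees only about $\sqrt n$ moments, and the full range $\nu<1$ needs $s\ge1$. For $\nu>s$ no estimator is even root-$n$ consistent over the class.

(ii) Coefficients of size $n^{-m}$ can be selected if and only if $m<\min(1/2,\ s-\alpha/r,\ s+1/2-\nu)$. There is a polynomial tradeoff between dimension and signal strength, and in this class it comes entirely from serial dependence.

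(iii) If the moments are martingale differences, as in Euler equations, the oracle property is attainable for all $\alpha\le\nu<1$ and $m<1/2$. The Jacobian and weight matrix may converge at any polynomial rate. No model is needed for the feedback from past errors to later regressors.

The estimator applies Gauss–Newton steps to successive blocks of data, beginning with the latest block. After unrolling, each moment error is multiplied only by earlier observations. A jackknife at each step preserves this ordering in nonlinear models.

Earlier work on dependent data with growing dimension includes Chang, Chen and Chen (2015), Gauss and Nagler (2024), and Chang, Hu, Shi and Zhang (2025). To our knowledge, the available normal limits for nonlinear models keep the number of moments and parameters, or of those retained by a penalty, below $\sqrt n$. For linear models, Mikusheva (2021) discusses splitting the sample in time when there are many instruments. Mikusheva and Sølvsten (2025) correct least squares with many regressors under linear feedback of finite order. We know of no earlier necessary and sufficient condition linking the number of moments to serial dependence.

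For independent data, Lin et al. (2024) show that the jackknife handles nearly $n^{2/3}$ parameters. Higher-order corrections are developed by Koltchinskii and Li (2023), Chang and Kuchibhotla (2026), and Bonhomme, Jochmans, Newey and Weidner (2026). From that literature we borrow the idea of putting a separate estimate into each argument of a derivative. Our weights are generalized jackknife weights (Schucany, Gray and Owen 1971). In linear models our recursion is a martingale correction of the kind introduced by Deshpande et al. (2018). The median step goes back to Nemirovsky and Yudin (1983). The main lower bound combines random first-stage coefficients, as in Chamberlain and Imbens (2004), with a perturbation of the spectrum near zero, as in Faust (1999) and Pötscher (2002).

Section 2 gives the model, the estimator and the assumptions. Section 3 states the main theorems. Section 4 verifies the assumptions for nonlinear instrumental variable models. Section 5 concludes, and the proofs are in the Appendix.

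## 2 Model

For each $n$ we observe $X_1,\dots,X_n$. The process $X_t$ is a component of a strictly stationary process whose history up to date $t$ is $\mathcal F_t$. A known function $g$ with values in $\mathbb R^q$ satisfies

$$E\,g(X_t,\beta_0)=0,\qquad \beta_0\in B_p\subset\mathbb R^p ,$$

where $p=\lfloor n^\alpha\rfloor$, $q=\lfloor n^\nu\rfloor$ and $0<\alpha\le\nu<1$. Write $g_t=g(X_t,\beta_0)$ and $\bar g(\beta)=Eg(X_t,\beta)$. Let $G(\beta)$ be the Jacobian of $\bar g$, and set

$$G=G(\beta_0),\qquad \Omega=\operatorname{Var}\Big(n^{-1/2}\sum_{t=1}^n g_t\Big),\qquad A=\{j:\beta_{j0}\ne0\}.$$

The average of $g(X_t,\beta)$ over $t=1,\dots,T$ is $\hat g_T(\beta)$, and its Jacobian is $\hat G_T(\beta)$.

We use $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive constants that do not depend on $n$. We write $U_n=\tilde O_p(a_n)$ if $P(|U_n|\le a_n\log^Cn)\to1$ for some $C$. Throughout, $N=\lfloor n/\log n\rfloor$.

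### 2.1 The Estimators

*Preliminary step.* From the first $N$ observations compute a symmetric weight matrix $\hat W$ and

$$\tilde\beta\in\arg\min_{\beta\in B_p}\|\hat g_N(\beta)\|,\qquad \hat G=\hat G_N(\tilde\beta),\qquad \hat Q=(\hat G'\hat W\hat G)^{-1}\hat G'\hat W .$$

*Backward recursion.* Fix integers $d,K\ge1$. Take a tree with $K$ levels in which every node above the bottom level has $d$ children. List the nodes depth first, so that a node precedes its children and each child's whole subtree precedes the next child.

Lay out the dates after $N$ in this order. Each node receives a gap of $N$ unused dates, followed by its own block. Blocks have length $N$, except that the root block has length $T\ge N$. Let $\hat g_v$ and $\hat G_v$ be the average moment function and Jacobian on the block of node $v$.

Work from the bottom of the tree to the root. The inputs $b_1,\dots,b_d$ of a node are the outputs of its children. At the bottom level all inputs equal $\tilde\beta$. The output of $v$ is

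$$\hat\beta_v=\sum_{\emptyset\ne S\subset\{1,\dots,d\}}c_S\big[\bar b_S-\hat Q\,\hat g_v(\bar b_S)\big],\qquad \bar b_S=\frac1{|S|}\sum_{i\in S}b_i,\qquad c_S=\frac{(-1)^{d-|S|}|S|^d}{d!}. \tag{1}$$

The *backward estimator* $\hat\beta^{B}$ is the output of the root when $T$ is chosen to exhaust the sample. Then $T=n-O(N)$. If any expression is undefined we return zero. The proofs show that this has vanishing probability.

To see the role of the ordering, let $g$ be affine in $\beta$ and let $d=1$. Number the blocks in calendar order and put $R_j=I-\hat Q\hat G_j$. Then

$$\hat\beta^B-\beta_0=-\sum_{j=1}^K R_1\cdots R_{j-1}\hat Q\,\hat g_j(\beta_0)+R_1\cdots R_K(\tilde\beta-\beta_0).$$

Every $\hat g_j(\beta_0)$ is multiplied by matrices from its past. A forward recursion would multiply it by later Jacobians, which may respond to it.

*Selection.* After one preliminary step, lay out an odd number $L$ of trees consecutively, each with $T=N$. Let $\hat\beta^M$ be the coordinatewise median of their outputs. For a tuning exponent $m'$ set

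$$\hat A=\{j:|\hat\beta^M_j|>n^{-m'}\}. \tag{2}$$

This is the support of the adaptive elastic net fit that minimizes

$$\|\beta-\hat\beta^M\|^2+\lambda_2\|\beta\|^2+\lambda_1^*\sum_j|\beta_j|/|\hat\beta_j^M|^\gamma,\qquad \lambda_1^*=2n^{-m'(1+\gamma)}.$$

The final estimator $\hat\beta$ is the backward estimator of the submodel with $\beta_j=0$ for $j\notin\hat A$. It uses the same data and the same $\hat W$.

**Assumptions.** Fix $0<\kappa\le(1-\nu)/2$, $s>1/2$, $r\ge2$ and $m\ge0$. Conditions involving $T$ are to hold for every sequence with $N\le T\le n$.

1. $B_p$ is convex and compact and contains the ball of radius $c$ around $\beta_0$. The function $\bar g$ is continuously differentiable, $\|G\|\le C$, and on $B_p$
$$\|\bar g(\beta)\|\ge c\|\beta-\beta_0\|,\qquad \|G(\beta)-G\|\le C\|\beta-\beta_0\|.$$

2. For a nonrandom symmetric $W$ with eigenvalues in $[c,C]$,
$$\sup_{\beta\in B_p}\|\hat G_T(\beta)-G(\beta)\|=\tilde O_p(n^{-\kappa}),\qquad \|\hat W-W\|=\tilde O_p(n^{-\kappa}).$$

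3. Either $g$ is affine in $\beta$ and $d=1$, or the following holds. The function $g(X_t,\cdot)$ has $d+1$ continuous derivatives, where $d(1-\alpha-2/r)>\alpha$. There are matrices $M_t=M(X_t)$, with $p$ columns and a fixed number of rows, such that $\max_{t\le n}\|M_t\|=\tilde O_p(\sqrt p)$. With $|a|_T=\max(\|a\|,\max_{t\le T}\|M_ta\|)$, there is $\Lambda_T=\tilde O_p(1)$ such that
$$\|D^k\hat g_T(\beta)[a_1,\dots,a_k]\|\le\Lambda_T\,\|a_1\|\,|a_2|_T\cdots|a_k|_T$$
for $2\le k\le d+1$, all $\beta\in B_p$ and all vectors $a_i$.

4. (i) For all $l\ge0$,
$$\sup_{\|u\|=1}\|E[u'g_l\mid\mathcal F_0]\|_{L^r}\le C(1+l)^{-s}.$$
(ii) The forecast errors satisfy
$$\sup_{\|u\|=1}E\Big[\Big|T^{-1/2}\sum_{t=N+1}^{N+T}u'\big(g_t-E[g_t\mid\mathcal F_0]\big)\Big|^r\ \Big|\ \mathcal F_0\Big]=\tilde O_p(1).$$

5. $\|W-\Omega^{-1}\|\to0$. For every sequence of unit vectors $u$, $(n\,u'\Omega u)^{-1/2}\sum_{t=1}^nu'g_t\xrightarrow{d}N(0,1)$.

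6. $|\beta_{j0}|\ge cn^{-m}$ for all $j\in A$.

Assumption 1 is strong global identification. Assumption 2 is a version of Assumptions 1 and 2 of Caner and Zhang (2014), with a rate and in operator norm. The benchmark is $\kappa=(1-\nu)/2$, which is the rate $\sqrt{q/n}$. Smaller values allow for noisier or more persistent Jacobians. No rate is required for $W-\Omega^{-1}$, so a long run variance estimator may use a slowly growing bandwidth.

Assumption 3 covers bounded derivatives, with $M_t=0$. It also covers index models, whose higher sample derivatives need not be bounded in operator norm. For large $r$ it asks that $d+1>1/(1-\alpha)$. This is the smoothness threshold familiar from functional estimation with independent data (Koltchinskii and Li 2023).

Assumption 4(i) says that $g_t$ is a mixingale, and $s>1/2$ is the standard size condition (McLeish 1975; Davidson 1994). It concerns only the moments at $\beta_0$. Martingale differences with bounded $r$th moments in every direction satisfy it for every $s$. Assumption 4(ii) limits the conditional volatility of long sums.

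We call a sequence of models *admissible* if it satisfies Assumptions 1–6. Two exponents govern the results:

$$\theta=s+\kappa-\frac\nu2,\qquad m^*=\min\Big(\frac12,\ s-\frac\alpha r,\ \theta\Big). \tag{3}$$

In the benchmark case $\theta=s+1/2-\nu$, so $\theta>1/2$ means $\nu<s$.

## 3 Asymptotics

In all the results $K$ satisfies $(K+1)\kappa>1/2$. Let $Q=(G'WG)^{-1}G'W$. We begin with the estimator without selection.

**Theorem 1.** *Under Assumptions 1–4, for every sequence of unit vectors $\delta$,*

$$\delta'(\hat\beta^B-\beta_0)=-\frac1n\sum_{t=1}^n\delta'Qg_t+\tilde O_p(n^{-\theta})+o_p(n^{-1/2}).$$

**Remark.** The term $n^{-\theta}$ is the product of the Jacobian error $n^{-\kappa}$ and the norm $\sqrt q\,n^{-s}$ of the long horizon forecast of the moments. The usual biases of order $q/n$ and $p/n$ are absent. If $\theta>1/2$ and Assumption 5 holds, Theorem 1 gives normal inference on any coefficient with no sparsity or minimal signal condition.

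The next result concerns selection.

**Theorem 2.** *Let Assumptions 1–4 and 6 hold with $m<m^*$. Choose $m<m'<m^*$ and $L>\alpha/(1/2-m')$. Then $P(\hat A=A)\to1$.*

Let $G_A$ consist of the columns of $G$ in $A$, and let $V=(G_A'\Omega^{-1}G_A)^{-1}$. This is the efficient GMM variance of the true submodel.

**Theorem 3.** *Let Assumptions 1–6 hold with $m<m^*$ and $\theta>1/2$, and choose $m'$ and $L$ as in Theorem 2. Then $P(\hat A=A)\to1$, and for every sequence of unit vectors $\delta$,*

$$\frac{\sqrt n\,\delta'(\hat\beta_A-\beta_{A,0})}{(\delta'V\delta)^{1/2}}\xrightarrow{d}N(0,1). \tag{4}$$

*The same holds with $V$ replaced by $(\hat G_{\hat A}'\hat W\hat G_{\hat A})^{-1}$.*

**Remark.** For martingale difference moments $s$ may be taken arbitrarily large. Theorem 3 then holds for every $\alpha\le\nu<1$, every $m<1/2$ and every $\kappa>0$ in Assumption 2.

Neither condition on the exponents can be relaxed. In the next theorem an estimator may be randomized and may depend on $g$, $B_p$ and all the exponents.

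**Theorem 4.** *Fix the exponents and any sequence of estimators.*

*(i) If $m\ge m^*$, there is an admissible sequence of linear models along which the probability of selecting $A$ does not tend to one.*

*(ii) If $\theta\le1/2$, there is an admissible sequence of linear Gaussian models along which (4) fails for the first coefficient. There is also one along which*

$$\liminf_n P\big(|\hat\beta_1-\beta_{10}|\ge n^{-\theta}/8\big)\ge1/2 .$$

*Part (ii) holds even if $A$ is known and all nonzero coefficients are at least $1/2$.*

**Remarks.**

1. Over admissible sequences, consistent selection is possible exactly when $m<m^*$. The oracle property is possible exactly when, in addition, $\theta>1/2$. For $\theta<1/2$, the rate in Theorem 1 is optimal up to logarithms.

2. In the benchmark case, the data in part (ii) are Gaussian moving averages. Every unit linear combination is near-epoch dependent on independent shocks, with coefficients $O(l^{-s})$ uniformly in $n$. The scalar central limit theorem holds, and the identity weight matrix is asymptotically optimal. So the limit theorem of Caner and Zhang (2014) cannot be extended to all $\nu<1$ under such conditions alone, whatever the estimator.

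3. Part (ii) is a failure of identification in the sample. Independent data with one value of the coefficient have the same law as weakly dependent data with another value, once the first-stage coefficients are averaged out.

## 4 Application

We now give primitive conditions for models of the form

$$g(X_t,\beta)=Z_t\,\rho(X_t,M_t\beta). \tag{5}$$

Here $\rho$ is a vector of $J$ residuals, $Z_t=Z(X_t)$ is a $q\times J$ matrix of instruments, $M_t=M(X_t)$ is $J\times p$, and $J$ is fixed. Nonlinear instrumental variable regressions have this form. So do Euler equations in which unknown functions enter through linear sieves.

For the weight matrix, clip each coordinate of $\rho(X_t,M_t\tilde\beta)$ at $\pm\log n$ and multiply by $Z_t$ to obtain $\tilde g_t$. With $H=\lceil\log n\rceil$, put

$$\hat\Gamma_l=\hat\Gamma_{-l}'=\frac1{N-l}\sum_{t=1}^{N-l}\tilde g_t\tilde g_{t+l}',\qquad \hat W=\Big[\sum_{|l|<H}\big(1-|l|/H\big)\hat\Gamma_l\Big]^{-1}. \tag{6}$$

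**Theorem 5.** *In model (5), suppose the following.*

- *The derivatives of $\rho(X_t,\cdot)$ of orders $1$ to $d+1$ are continuous and bounded by $C$, where $(d+1)(1-\alpha)>1$.*
- *For unit vectors $u$ and $a$, the variables $\|Z_t'u\|$, $\|M_ta\|$ and $\|\rho(X_t,M_t\beta_0)\|$ have sub-Gaussian norms at most $C$.*
- *$B_p$ is convex and compact, has diameter at most $n$, and contains the ball of radius $c$ around $\beta_0$. Also $\|\bar g(\beta)\|\ge c\|\beta-\beta_0\|$ on $B_p$, and $\Omega\succeq cI$.*

*Suppose also that one of the following holds.*

*(a) $X_t$ is absolutely regular with mixing coefficients at most $Ce^{-cl}$. In this case set $\chi=0$.*

*(b) $g_t$ is a martingale difference sequence, and $X_t$ is a function of $(Y_t,\dots,Y_{t-J})$ for a centered stationary Gaussian vector process $Y_t$. The covariance matrix of $(Y_1,\dots,Y_{2n})$ has eigenvalues in $[c,Cn^\chi]$, where $0\le\chi<1-\nu$.*

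*Then Assumptions 1–5 hold with the weight matrix (6) and $\kappa=(1-\nu-\chi)/2$, for every $s$ and all large $r$. Hence, under Assumption 6 with any $m<1/2$, the conclusions of Theorem 3 hold.*

**Remark.** Case (a) allows serially correlated moments and the full range $\alpha\le\nu<1$. Case (b) allows long memory regressors and instruments that respond to the whole history of the errors. An overfitted neural network sieve has a singular Jacobian and is not covered.

## 5 Conclusion

Under Assumptions 1–6, the exponents in (3) determine when the oracle property is attainable in time series GMM. At the usual Jacobian rate, the growth exponent of the number of moments must be smaller than the decay exponent of their forecasts. When the moments cannot be forecast, the numbers of moments and parameters may grow like any power of $n$ below one. These results are asymptotic. The constants grow quickly with $d$ and $K$, and we make no claim about finite sample performance.

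## Appendix

We start with two lemmas.

**Lemma 1.** *Let $F$ be a symmetric $k$-linear map, $0\le k\le d$. For any vectors $e_1,\dots,e_d$,*

$$\sum_Sc_S\,F[\bar e_S,\dots,\bar e_S]=\binom dk^{-1}\sum_{i_1<\dots<i_k}F[e_{i_1},\dots,e_{i_k}].$$

*In particular $\sum_Sc_S=1$.*

*Proof.* We have

$$|S|^dF[\bar e_S,\dots,\bar e_S]=\sum_{(i_1,\dots,i_d)\in S^d}F[e_{i_1},\dots,e_{i_k}].$$

Multiply by $(-1)^{d-|S|}$ and sum over $S$. By inclusion and exclusion, only the permutations of $(1,\dots,d)$ remain. Dividing by $d!$ gives the claim. Q.E.D.

**Lemma 2.** *Under Assumption 4(i), for all unit vectors $u$ and all $j\ge0$,*

$$\sum_{l\ge j}|\operatorname{Cov}(u'g_0,u'g_l)|\le C(1+j)^{1/2-s}.$$

*Proof.* Let $\psi_k=\|E[u'g_k\mid\mathcal F_0]-E[u'g_k\mid\mathcal F_{-1}]\|_{L^2}$. Stationarity and orthogonality of martingale differences give

$$\sum_{k\ge j}\psi_k^2\le C(1+j)^{-2s},\qquad |\operatorname{Cov}(u'g_0,u'g_l)|\le\sum_{k\ge0}\psi_k\psi_{k+l}.$$

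Cauchy–Schwarz on dyadic ranges turns the first bound into $\sum_{k\ge j}\psi_k\le C(1+j)^{1/2-s}$. Now sum the second bound over $l\ge j$. Q.E.D.

### Proof of Theorem 1

Steps 1–3 apply to any root length between $N$ and $n$ for which the tree fits in the sample. The number of nodes is fixed. By stationarity, Assumptions 2–4 apply to every block. We write $\ell$ for a nonrandom factor $C\log^Cn$ that may increase from line to line.

*Step 1: preliminary estimates.* For a node $v$, let $\mathcal F_v^-$ be the history just before its gap and $\mathcal F_v^+$ the history at the end of its block. Put

$$\mu_v=E[\hat g_v(\beta_0)\mid\mathcal F_v^-],\qquad \xi_v=\hat g_v(\beta_0)-\mu_v .$$

Assumption 4(i) gives

$$\sup_{\|u\|=1}\|u'\mu_v\|_{L^r}\le CN^{-s},\qquad\text{and hence}\qquad \|\mu_v\|=\tilde O_p(n^{\nu/2-s}). \tag{7}$$

Assumption 4(ii) and the conditional Markov inequality give $\|\xi_v\|=\tilde O_p(n^{(\nu-1)/2})$. Both rates are at most $n^{-\kappa}$. By stationarity, $\|\hat g_N(\beta_0)\|=\tilde O_p(n^{-\kappa})$.

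Let $\epsilon_n=\sup_\beta\|\hat G_N(\beta)-G(\beta)\|$. Integration along a segment gives

$$\|\hat g_N(\beta)-\hat g_N(\beta_0)-\bar g(\beta)\|\le\epsilon_n\|\beta-\beta_0\|.$$

Since $\|\hat g_N(\tilde\beta)\|\le\|\hat g_N(\beta_0)\|$, we obtain $(c-\epsilon_n)\|\tilde\beta-\beta_0\|\le2\|\hat g_N(\beta_0)\|$. By Assumption 1, the singular values of $G$ lie in $[c,C]$. Assumptions 1 and 2 therefore give

$$\|\tilde\beta-\beta_0\|+\|\hat G-G\|+\|\hat Q-Q\|=\tilde O_p(n^{-\kappa}). \tag{8}$$

*Step 2: auxiliary errors.* Define three kinds of events.

- $\mathcal E_0\in\mathcal F_N$ is the event $\|\hat Q-Q\|\le\ell n^{-\kappa}$.
- $\mathcal E_v^-\in\mathcal F_v^-$ is the event that the supremum in Assumption 4(ii), for the block of $v$, is at most $\ell$.
- $\mathcal E_v^+\in\mathcal F_v^+$ is the event that on this block the uniform Jacobian error is at most $\ell n^{-\kappa}$, $\Lambda\le\ell$, and $\max_t\|M_t\|\le\ell\sqrt p$. In the affine case only the first condition is imposed.

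Fix $\ell$ in these definitions so that all the events hold with probability tending to one.

We define vectors $e_v$ from the bottom up. Let $e_1,\dots,e_d$ be those of the children of $v$ in calendar order, with average $\bar e$. At the bottom level take them to be zero. Set

$$e_v=-1_{\mathcal E_0\cap\mathcal E_v^-}\,\hat Q\xi_v+f_v,$$

$$f_v=1_{\mathcal E_0\cap\mathcal E_v^+}\Big\{\big(I-\hat Q\hat G_v(\beta_0)\big)\bar e-\hat Q\sum_{k=2}^d\frac1{k!}\binom dk^{-1}\sum_{i_1<\dots<i_k}D^k\hat g_v(\beta_0)[e_{i_1},\dots,e_{i_k}]\Big\}.$$

The vector $e_v$ is measurable at the last date of the subtree of $v$. We claim that, almost surely,

$$\sup_{\|u\|=1}E\big[|u'e_v|^r\mid\mathcal F_v^-\big]^{1/r}\le\ell n^{-1/2},\qquad \sup_{\|u\|=1}E\big[|u'f_v|^r\mid\mathcal F_v^+\big]^{1/r}\le\ell n^{-1/2-c}. \tag{9}$$

The suprema are computed under regular conditional distributions. So the bounds also apply to random directions that are measurable with respect to the conditioning field.

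The first term of $e_v$ satisfies the first bound, because $\hat Q$ is $\mathcal F_v^-$-measurable and bounded on $\mathcal E_0$. It remains to derive the second bound from the first bound for the children.

Work on $\mathcal E_0\cap\mathcal E_v^+$. By the depth-first layout, the field $\mathcal F_i^-$ of child $i$ contains $\mathcal F_v^+$, and $e_1,\dots,e_{i-1}$ are measurable with respect to it. Since $QG=I$, we have $\|I-\hat Q\hat G_v(\beta_0)\|\le\ell n^{-\kappa}$. The linear term of $u'f_v$ thus has conditional $L^r$ norm at most $\ell n^{-1/2-\kappa}$. This proves (9) in the affine case.

Otherwise let $w=(1-\alpha)/2-1/r$, which is positive by Assumption 3. Let $|\cdot|_v$ be the norm of that assumption for the block of $v$. The matrices $M_t$ of this block are $\mathcal F_i^-$-measurable. So $\|e_i\|$ and each $\|M_te_i\|$ have conditional $L^r$ norm at most $\ell\sqrt{p/n}$. Summing the $r$th moments of at most $n+1$ such terms gives

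$$E\big[|e_i|_v^r\mid\mathcal F_i^-\big]^{1/r}\le\ell n^{-w}. \tag{10}$$

For $i_1<\dots<i_k$, write

$$u'\hat Q\,D^k\hat g_v(\beta_0)[e_{i_1},\dots,e_{i_k}]=U'e_{i_k}.$$

The vector $U$ is $\mathcal F^-_{i_k}$-measurable. Symmetry of the derivative and Assumption 3 give $\|U\|\le\ell\prod_{j<k}|e_{i_j}|_v$. Condition successively on $\mathcal F_{i_k}^-,\dots,\mathcal F_{i_1}^-$ and use (10). The conditional $L^r$ norm of this term is at most $\ell n^{-1/2-(k-1)w}$. This proves (9).

*Step 3: comparison with the recursion.* Let $\Delta_v=\hat\beta_v-\beta_0-e_v$. Number the levels from $1$ at the bottom to $K$ at the root. We show by induction that, at level $j$,

$$\|\Delta_v+Q\mu_v\|=\tilde O_p\big(n^{-\theta}+n^{-(j+1)\kappa}\big)+o_p(n^{-1/2}). \tag{11}$$

The inputs of $v$ are $b_i=\beta_0+e_i+\Delta_i$, where $\Delta_i=\tilde\beta-\beta_0$ at the bottom level. By (7), (8) and the induction hypothesis,

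$$\max_i\|\Delta_i\|=\tilde O_p\big(n^{\nu/2-s}+n^{-j\kappa}+n^{-1/2}\big). \tag{12}$$

By (9), $\max_i\|e_i\|=\tilde O_p(n^{(\alpha-1)/2})$. All these rates are at most $n^{-\kappa}$. In particular, every point used below lies in $B_p$ with probability tending to one.

Put $\Phi_v(e)=e-\hat Q\hat g_v(\beta_0+e)$. Its derivative is

$$(Q-\hat Q)G+\hat Q\big(G-\hat G_v(\beta_0+e)\big),$$

whose norm is at most $\ell n^{-\kappa}+C\|e\|$ on the events of Step 2. Hence, with errors measured in Euclidean norm,

$$\hat\beta_v-\beta_0=\sum_Sc_S\Phi_v(\bar e_S+\bar\Delta_S)=\sum_Sc_S\Phi_v(\bar e_S)+\tilde O_p(n^{-\kappa})\max_i\|\Delta_i\|. \tag{13}$$

Expand $\Phi_v$ around zero to order $d$ and apply Lemma 1 to each term. On the events of Step 2, the polynomial part of $\sum_Sc_S\Phi_v(\bar e_S)$ equals

$$-\hat Q\hat g_v(\beta_0)+f_v=e_v-\hat Q\mu_v .$$

The Taylor remainder vanishes in the affine case. Otherwise, by Assumption 3 and (10), its norm is at most

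$$\ell\,\max_i\|e_i\|\,\max_i|e_i|_v^d=\tilde O_p\big(n^{(\alpha-1)/2-dw}\big)=o_p(n^{-1/2}),$$

because $2dw>\alpha$. Finally, $\|(\hat Q-Q)\mu_v\|=\tilde O_p(n^{-\theta})$ by (7) and (8). Together with (12) and (13), these bounds give (11).

*Step 4: the root.* Let $v$ be the root. Since $(K+1)\kappa>1/2$,

$$\|\hat\beta_v-\beta_0-e_v+Q\mu_v\|=\tilde O_p(n^{-\theta})+o_p(n^{-1/2}). \tag{14}$$

With probability tending to one,

$$e_v-Q\mu_v=-Q\hat g_v(\beta_0)-(\hat Q-Q)\xi_v+f_v.$$

By (9), $\delta'f_v=o_p(n^{-1/2})$. The vector $(\hat Q-Q)'\delta$ is $\mathcal F_v^-$-measurable, so Assumption 4(ii) gives $\delta'(\hat Q-Q)\xi_v=\tilde O_p(n^{-1/2-\kappa})$. For $\hat\beta^B$, the root block omits $O(N)=o(n)$ dates. By Lemma 2, replacing $\delta'Q\hat g_v(\beta_0)$ by the full sample average changes it by $o_p(n^{-1/2})$. Q.E.D.

### Proof of Theorem 2

Equation (14) holds at the root $v$ of each of the $L$ trees. By (7) and a sum of $r$th moments over the coordinates,

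$$\|Q\mu_v\|_\infty=\tilde O_p(n^{\alpha/r-s}).$$

Since $m'<m^*$, all $L$ roots satisfy $\|\hat\beta_v-\beta_0-e_v\|_\infty\le n^{-m'}/2$ with probability tending to one.

By (9), for each coordinate $j$,

$$P\big(|e_{v,j}|>n^{-m'}/2\mid\mathcal F_v^-\big)\le\ell n^{2m'-1}.$$

The earlier trees are $\mathcal F_v^-$-measurable. So the probability that, for some $j$, this event occurs at more than half of the roots is at most

$$p\,2^L\big(\ell n^{2m'-1}\big)^{L/2}\to0 .$$

Thus $\|\hat\beta^M-\beta_0\|_\infty\le n^{-m'}$ with probability tending to one. For large $n$ we have $cn^{-m}>2n^{-m'}$, and then (2) selects $A$. Q.E.D.

### Proof of Theorem 3

By Theorem 2, $\hat\beta$ equals the backward estimator of the true submodel with probability tending to one. That submodel inherits Assumptions 1–4, and the proof of Theorem 1 uses only the upper bound $n^\alpha$ on the number of parameters. With $Q_A=(G_A'WG_A)^{-1}G_A'W$ and $\theta>1/2$, we get

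$$\sqrt n\,\delta'(\hat\beta_A-\beta_{A,0})=-n^{-1/2}\sum_{t=1}^n\delta'Q_Ag_t+o_p(1).$$

Assumption 5 gives $\|Q_A\Omega Q_A'-V\|\to0$, and the eigenvalues of $V$ are bounded away from zero and infinity. The central limit theorem in Assumption 5 now yields (4). Equation (8) and Assumptions 2 and 5 show that the variance estimator is consistent in operator norm. Q.E.D.

### Proof of Theorem 4

In all the examples $B_p=[-3,3]^p$, $\hat W=W=I$, and $n$ is large.

*Step 1: two processes.* Let $k=q-p+1$ if $\alpha<\nu$, and $k=p-1$ if $\alpha=\nu$. In both cases $k/n^\nu\to1$. Put

$$\sigma=n^{(1-\nu)/2-\kappa},\qquad h=n^{-\theta},\qquad \mathsf D=\frac1k\begin{pmatrix}0&h/\sigma\\ h/\sigma&h^2\end{pmatrix}.$$

Then $h\sigma=n^{1/2-s-2\kappa}\to0$ and $\|\mathsf D\|\le Cn^{-s-1/2}$. We observe the vectors in $\mathbb R^k$

$$x_t=\pi+\sigma\varepsilon_{1t},\qquad y_t=\vartheta\pi+\varepsilon_{2t},\qquad\vartheta\in\{0,h\}.$$

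When $\vartheta=h$, the noise is independent standard normal. When $\vartheta=0$, the $k$ coordinate pairs of $(\varepsilon_{1t},\varepsilon_{2t})$ are independent centered stationary Gaussian processes. Their autocovariance at lag $l$ is

$$1_{\{l=0\}}I_2+\tau_l\mathsf D,\qquad \tau_l=\min\{1,(2-|l|/n)_+\}.$$

We check that this process exists and is hard to forecast. A rotation that diagonalizes $\mathsf D$ reduces it to scalar processes with normalized spectral densities

$$\phi(\omega)=1+\lambda\sum_l\tau_le^{il\omega},$$

where $\lambda$ is an eigenvalue of $\mathsf D$. Since $\sum_l\tau_l=3n$, we have $\sup_\omega|\phi(\omega)-1|\le Cn^{1/2-s}\to0$. So $\phi$ is a positive trigonometric polynomial of degree less than $2n$. Its Wold representation, with unit variance shocks, has coefficients $a_0,\dots,a_{2n-1}$.

Write $\langle\cdot\rangle$ for the average over $\omega$. Kolmogorov's formula states that $a_0^2=\exp\langle\log\phi\rangle$. Therefore

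$$\sum_{j\ge1}a_j^2=\langle\phi\rangle-e^{\langle\log\phi\rangle}\le\langle\phi-1-\log\phi\rangle\le\langle(\phi-1)^2\rangle\le3n\lambda^2\le Cn^{-2s}.$$

For $l\ge1$, the $l$-step forecast of any unit linear combination of the noise is thus Gaussian, with variance at most

$$Cn^{-2s}1_{\{l<2n\}}\le C'l^{-2s}. \tag{15}$$

Moreover, the covariance matrix of any stretch of the noise is within $o(1)$ of the identity in operator norm. Conditional covariances given the past are nonrandom and no larger.

*Step 2: the samples have the same law.* Draw $\pi\sim N(0,I_k/k)$ independently of the noise. For either value of $\vartheta$, the $k$ coordinate pairs of $(x_t/\sigma,y_t)$ are then independent centered Gaussian processes. At every lag $|l|<n$, their autocovariance is in both cases

$$1_{\{l=0\}}I_2+\frac1k\begin{pmatrix}\sigma^{-2}&h/\sigma\\ h/\sigma&h^2\end{pmatrix}.$$

The two laws of the sample coincide. Now condition the prior on $\Pi=\{\pi:1/2\le\|\pi\|\le2\}$, whose probability tends to one. The resulting mixtures $\bar P_0$ and $\bar P_h$ have total variation distance tending to zero.

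*Step 3: the moment conditions.* Fix a known $b\in\{0,1\}$ and write $\beta=(\beta_1,\beta_-')'$. Let $z_t$ be observed independent standard normal noise of the required dimension.

If $\alpha<\nu$, take

$$g(X_t,\beta)=\begin{pmatrix}y_t-(\beta_1-b)x_t\\ z_t-\beta_-\end{pmatrix},\qquad \beta_0=\begin{pmatrix}b+\vartheta\\0\end{pmatrix},\qquad g_t=\begin{pmatrix}\varepsilon_{2t}-\vartheta\sigma\varepsilon_{1t}\\ z_t\end{pmatrix}.$$

The first block is an instrumental variable regression on $k$ series, with the series indicators as instruments.

If $\alpha=\nu$, let $\mathbf 1$ be a vector of ones and take

$$g(X_t,\beta)=\begin{pmatrix}z_t-(\beta_1-b)+x_t'(\beta_--\mathbf 1)\\ y_t-(\beta_--\mathbf 1)\end{pmatrix},\qquad \beta_0=\begin{pmatrix}b+\vartheta\|\pi\|^2\\ \mathbf 1+\vartheta\pi\end{pmatrix},\qquad g_t=\begin{pmatrix}z_t+\vartheta\sigma\pi'\varepsilon_{1t}\\ \varepsilon_{2t}\end{pmatrix}.$$

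The following statements hold uniformly in $\pi\in\Pi$ and $\vartheta$.

- Both models are affine, and the singular values of $G$ lie in $[c,C]$. This gives Assumptions 1 and 3.
- The Jacobian error is $\sigma\|T^{-1}\sum_t\varepsilon_{1t}\|=\tilde O_p(n^{-\kappa})$. This gives Assumption 2.
- Equation (15) and the bound on conditional covariances give Assumption 4.
- The sums of $g_t$ are Gaussian and $\|\Omega-I\|\to0$. This gives Assumption 5.

Also, $\beta_{10}=b$ when $\vartheta=0$, and $\beta_{10}\ge b+h/4$ when $\vartheta=h$. A limit that holds along every admissible sequence holds uniformly over $\pi\in\Pi$, since we may choose a nearly worst $\pi$ for each $n$.

*Step 4: proof of (ii).* Take $b=1$. Then $A$ does not depend on $\pi$ or $\vartheta$, and all nonzero coefficients are at least $1/2$.

Suppose that (4) held for the first coefficient along all these sequences. Then $\bar P_0(\hat\beta_1\le1)\to1/2$. Since $\sqrt n\,h\ge1$ and $V$ is bounded, we would also have $\limsup_n\bar P_h(\hat\beta_1\le1)<1/2$. This contradicts Step 2.

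Step 2 also gives

$$\bar P_0(\hat\beta_1\ge1+h/8)+\bar P_h(\hat\beta_1<1+h/8)\to1 .$$

So for each $n$ some pair $(\pi,\vartheta)$ has $P(|\hat\beta_1-\beta_{10}|\ge h/8)\ge1/2-o(1)$.

*Step 5: proof of (i).* There is one case for each term in $m^*$.

If $m\ge\theta$, take $b=0$ above. Assumption 6 holds, and $1\in A$ exactly when $\vartheta=h$. Consistent selection would separate $\bar P_0$ from $\bar P_h$, contrary to Step 2.

For the other cases use the location model $g(X_t,\beta)=X_t-(\beta',0')'$, with $X_t\in\mathbb R^q$. With independent standard normal noise it satisfies Assumptions 1–5.

If $m\ge1/2$, compare $\beta_0=0$ with $\beta_0=(n^{-1/2},0,\dots,0)'$. The total variation distance between the two samples is a constant less than one, so consistent selection is impossible.

Finally, let $m\ge s-\alpha/r$. Let $\zeta$ be uniform on the $2p$ vectors obtained by multiplying one of the first $p$ coordinate vectors by $\pm p^{1/r}n^{-s}$. Since $r\ge2$, we have $\|u'\zeta\|_{L^r}\le n^{-s}$ for every unit vector $u$.

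Divide time into stretches of length $2n$, with a uniformly random phase. Let $\zeta_t$ be an independent copy of $\zeta$ on each stretch. Take $\beta_0=0$ and $X_t=\varepsilon_t+\zeta_t$, with $\varepsilon_t$ independent standard normal. Include the phase and $\zeta_t$ in the filtration. This stationary model is admissible, for three reasons.

- For $l\ge1$, the $l$-step forecast of $u'g_t$ has $L^r$ norm at most $n^{-s}1_{\{l<2n\}}$.
- The centered sum in Assumption 4(ii) contains at most two new copies of $\zeta$. They add at most $2\sqrt T\,n^{-s}=o(1)$ to its conditional $L^r$ norm.
- The contribution of $\zeta_t$ to $n^{-1/2}\sum_tu'g_t$ is at most $n^{1/2-s}$ in $L^2$, which gives Assumption 5.

With probability at least $1/2$, the sample lies in a single stretch. Given this event and the value of $\zeta$, it is an independent normal sample with one nonzero coefficient, of size $p^{1/r}n^{-s}\ge cn^{-m}$. Those independent models are also admissible. A procedure that is consistent for them selects a nonempty set here with probability at least $1/2-o(1)$. But here $A$ is empty. Q.E.D.

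### Proof of Theorem 5

*Step 1: concentration.* Let $0\le l\le\log n$ and $N/2\le T\le n$. Consider at most $\exp(Cq\log n)$ functions $f(X_t,X_{t+l})$, each with subexponential norm at most $C\log^2n$. We claim that

$$\max_f\Big|T^{-1}\sum_{t=1}^Tf(X_t,X_{t+l})-Ef\Big|\le\ell n^{-\kappa}, \tag{16}$$

except with probability smaller than every power of $n$.

In case (a) we use Berbee's (1979) lemma. It replaces a random vector by a copy that is independent of a given $\sigma$-field, and the two differ with probability at most the absolute regularity coefficient. Cut the pairs $(X_t,X_{t+l})$ into blocks of length $\lceil\log^2n\rceil$. Outside an event of probability $Cne^{-c\log^2n}$, the odd blocks equal independent copies, and so do the even blocks. Bernstein's inequality for the block sums and a union bound give (16).

In case (b) we use Theorem 1 of Chen, Dafnis and Paouris (2015). Suppose that centered jointly Gaussian vectors $U_t$ have covariance at most $R$ times its block diagonal part. Then, for nonnegative functions $F_t$,

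$$E\prod_tF_t(U_t)\le\prod_t\big(EF_t(U_t)^R\big)^{1/R}.$$

Let $U_t$ collect the distinct $Y$'s that determine $(X_t,X_{t+l})$. Each $Y$ appears a bounded number of times, so we may take $R=Cn^\chi$. Applied to exponentials of $f$, the inequality gives the Chernoff bound for $T/R$ independent observations. A union bound gives (16).

*Step 2: Assumptions 1 and 3 and the Jacobian.* Bounded derivatives and Hölder's inequality give the bounds on $G$ and $G(\beta)-G$. The sub-Gaussian condition gives

$$\max_t\|Z_t\|=\tilde O_p(\sqrt q),\qquad \max_t\|M_t\|=\tilde O_p(\sqrt p).$$

Apply (16) to $u'Z_t\,\partial\rho(X_t,M_t\beta)\,M_ta$. Let $u$ and $a$ range over $1/4$-nets of the unit spheres, and $\beta$ over an $n^{-5}$-net of $B_p$. With probability tending to one, the averages are Lipschitz in $\beta$ with constant at most $n^2$. This proves the Jacobian bound in Assumption 2.

The same argument shows that $S_Z=T^{-1}\sum_tZ_tZ_t'$ and $S_M=T^{-1}\sum_tM_t'M_t$ have bounded norms, except with probability smaller than every power of $n$. Crude bounds on their moments are polynomial in $n$, so all fixed moments of these norms are bounded. Cauchy–Schwarz gives Assumption 3 with $\Lambda_T=C\|S_Z\|^{1/2}\|S_M\|^{1/2}$. The inequality $d(1-\alpha-2/r)>\alpha$ holds for large $r$.

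*Step 3: Assumption 4.* All fixed moments of $u'g_t$ are bounded uniformly over unit vectors $u$. Let $\Sigma_T=T^{-1/2}\sum_{t=N+1}^{N+T}g_t$.

In case (b), part (i) is immediate. The conditional Burkholder inequality gives

$$E\big[|u'\Sigma_T|^r\mid\mathcal F_0\big]\le C\,E\Big[\max_t\|\rho(X_t,M_t\beta_0)\|^r\,\|S_Z\|^{r/2}\ \Big|\ \mathcal F_0\Big],$$

where the maximum and $S_Z$ refer to the same block. The right side does not depend on $u$ and has expectation at most $\ell$. This proves part (ii).

In case (a), use the natural filtration. Part (i) follows from the mixing inequality

$$\|E[u'g_l\mid\mathcal F_0]\|_{L^r}\le C\,\mathrm{mix}(l)^{1/(2r)}\|u'g_l\|_{L^{2r}},$$

where $\mathrm{mix}(l)$ is the mixing coefficient (Davidson 1994, Chapter 14). Rosenthal's inequality for mixing sequences gives $\sup_{\|u\|=1}E|u'\Sigma_T|^r\le C$ (Doukhan 1994, Section 1.4). Let $\Sigma_T^*$ be a Berbee copy that is independent of $\mathcal F_0$. Then

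$$\sup_{\|u\|=1}E\big[|u'\Sigma_T|^r\mid\mathcal F_0\big]\le C+E\big[\|\Sigma_T\|^r1_{\{\Sigma_T\ne\Sigma_T^*\}}\mid\mathcal F_0\big].$$

The last term has vanishing expectation, since $P(\Sigma_T\ne\Sigma_T^*)\le Ce^{-cN}$. Conditional centering costs at most a factor $2^r$. This proves part (ii).

*Step 4: the weight matrix.* The bound on $\tilde\beta$ in (8) does not use $\hat W$, so it is now available. Let $\Gamma_l(\beta)$ be the population counterpart of $\hat\Gamma_l$, with residuals evaluated at $\beta$ and clipped.

The net argument of Step 2 gives $\|\hat\Gamma_l-\Gamma_l(\tilde\beta)\|=\tilde O_p(n^{-\kappa})$, uniformly in $0\le l<H$. Hölder's inequality gives $\|\Gamma_l(\beta)-\Gamma_l(\beta_0)\|\le\ell\|\beta-\beta_0\|$. At $\beta_0$, clipping changes the expectation by at most $Ce^{-c\log^2n}$.

So the matrix inverted in (6) is within $\tilde O_p(n^{-\kappa})$ of

$$\Omega_H=\operatorname{Var}\Big(H^{-1/2}\sum_{t=1}^Hg_t\Big).$$

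By Lemma 2, $\|\Omega\|\le C$ and $\|\Omega_H-\Omega\|\to0$. The conditions on the weight matrix hold with $W=\Omega_H^{-1}$.

*Step 5: the central limit theorem.* In case (b), clipping at $\beta_0$ is inactive with probability tending to one. So (16) gives

$$n^{-1}\sum_t(u'g_t)^2-u'\Omega u\xrightarrow{p}0 .$$

Fourth moments are bounded, and the martingale central limit theorem applies (McLeish 1974).

In case (a), use blocks of length $\lceil\sqrt n\rceil$ separated by gaps of length $\lceil\log^2n\rceil$. By Lemma 2 the gaps are negligible. Berbee's lemma makes the blocks independent, and the moment bound of Step 3 gives Lyapunov's condition.

This proves Assumption 5. Taking $s$ large gives $\theta>1/2$ and $m^*=1/2$. Q.E.D.

## References

Berbee H. *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112; 1979.

Bonhomme S, Jochmans K, Newey WK, Weidner M. Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842; 2026.

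Caner M, Zhang HH. Adaptive elastic net for generalized methods of moments. *Journal of Business & Economic Statistics*. 2014; 32:30–47.

Chamberlain G, Imbens G. Random effects estimators with many instrumental variables. *Econometrica*. 2004; 72:295–306.

Chang J, Chen SX, Chen X. High dimensional generalized empirical likelihood for moment restrictions with dependent data. *Journal of Econometrics*. 2015; 185:283–304.

Chang J, Hu Q, Shi Z, Zhang J. Empirical likelihood approach for high-dimensional moment restrictions with dependent data. arXiv:2502.18970; 2025.

Chang W, Kuchibhotla AK. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470; 2026.

Chen WK, Dafnis N, Paouris G. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*. 2015; 280:643–689.

Davidson J. *Stochastic Limit Theory*. Oxford University Press; 1994.

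Deshpande Y, Mackey L, Syrgkanis V, Taddy M. Accurate inference for adaptive linear models. *International Conference on Machine Learning*; 2018.

Doukhan P. *Mixing: Properties and Examples*. Springer; 1994.

Faust J. Conventional confidence intervals for points on spectrum have confidence level zero. *Econometrica*. 1999; 67:629–637.

Gauss J, Nagler T. Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395; 2024.

Han C, Phillips PCB. GMM with many moment conditions. *Econometrica*. 2006; 74:147–192.

Hansen LP. Large sample properties of generalized method of moments estimators. *Econometrica*. 1982; 50:1029–1054.

Koltchinskii V, Li M. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129; 2023.

Leeb H, Pötscher BM. Model selection and inference: facts and fiction. *Econometric Theory*. 2005; 21:21–59.

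Lin L, Su F, Mou W, Ding P, Wainwright MJ. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909; 2024.

McLeish DL. Dependent central limit theorems and invariance principles. *Annals of Probability*. 1974; 2:620–628.

McLeish DL. A maximal inequality and dependent strong laws. *Annals of Probability*. 1975; 3:829–839.

Mikusheva A. Many weak instruments in time series econometrics. Working paper, MIT; 2021.

Mikusheva A, Sølvsten M. Linear regression with weak exogeneity. *Quantitative Economics*. 2025; 16:367–403.

Nemirovsky AS, Yudin DB. *Problem Complexity and Method Efficiency in Optimization*. Wiley; 1983.

Newey WK, Windmeijer F. Generalized method of moments with many weak moment conditions. *Econometrica*. 2009; 77:687–719.

Pötscher BM. Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica*. 2002; 70:1035–1065.

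Schucany WR, Gray HL, Owen DB. On bias reduction in estimation. *Journal of the American Statistical Association*. 1971; 66:524–533.
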